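# The Price of Beating Two for Online TSP with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online TSP with recourse, the nodes of a metric space arrive, and possibly depart, one at a time. A short tour must be maintained with a budget of $b$ new edges per iteration. The standard approach doubles a spanning tree and thereby loses a factor of 2. We determine how much recourse it takes to do better.

Suppose that at most $n$ nodes are present at a time. For any fixed $\varepsilon>0$, no algorithm with budget $n^{o(1)}$ is $(2-\varepsilon)$-competitive. This holds even for randomized algorithms, and even if the nodes only arrive and lie in the Euclidean plane. If nodes may depart, it also holds for amortized budgets. In the plane, ratio 2 is attainable with constant budget and is therefore optimal.

Conversely, for every integer $k\ge1$ we give a randomized polynomial-time algorithm for arbitrary metrics, with arrivals and departures, that has budget $O(\varepsilon^{-5}n^{1/k}\log^3 n)$ in every iteration. It is $(2-\frac1{2k}+\varepsilon)$-competitive in expectation against an oblivious adversary. Together, these results show that for $\log^{17}n\le b\le n$ the best ratio of a randomized algorithm is $2-\Theta(\log b/\log n)$.

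## 1 Introduction

Megow, Skutella, Verschae, and Wiese [12] asked how the quality of an online tree or tour depends on the number of edges that may be rearranged. For tours, they maintain a cheap spanning tree, double it, and shortcut the result in a robust way. Any improvement for trees then carries over to tours, at the loss of a factor of 2.

Offline, this loss is avoidable. Christofides [6] replaces the second copy of the tree by a matching and obtains ratio $3/2$, and in the plane there is an approximation scheme [1]. It is natural to expect that a sufficiently large constant or polylogarithmic budget would bring these improvements to the online setting. We show that with a hard budget per iteration it does not. Every fixed improvement over the double tree requires a polynomial budget, and every polynomial budget buys a fixed improvement.

**Related Work.** Imase and Waxman [10] introduced recourse for Steiner trees. For arriving nodes, Megow et al. [12] maintain a $(1+\varepsilon)$-approximate MST, and hence a $(2+\varepsilon)$-approximate tour, with constant amortized budget. Their non-amortized result for tours depends on a conjecture. Gu, Gupta, and Kumar [8] obtained constant-competitive trees with one swap per arrival, and Gupta and Kumar [9] treated departures. Recently, Maharjan, Bhattarai, Sharma, and Kulkarni [11] obtained $(2+\varepsilon)$-competitive Steiner trees with constant non-amortized budget under arrivals and departures. Doubling trees cannot lead to a guarantee below 2 for tours. To our knowledge, no such guarantee was known for any sublinear non-amortized budget, nor was it known that the factor 2 is necessary.

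The closest lower bound is that of Bhore, Filtser, and Tóth [5]. They show that online perfect matching on the line with budget $b$ has ratio $\Omega(\log n/(b\log b))$; see also [4] for tradeoffs on the line. Our lower bound shares with theirs the principle that a few late nodes cannot pay for rearranging many short edges. A bound for matchings does not itself give one for tours, since a tour need not be built from any prescribed tree and matching. The problem called online metric TSP in [2] concerns placing nodes in an array and is different from ours.

**Our Contribution.** In Sect. 3 we prove that budget $b$ cannot give a ratio below $2-36/k$ once $n\ge(8bk^9)^k$. The instances lie in the Euclidean plane, and the algorithm may be randomized and computationally unbounded. The bound applies to non-amortized budgets when nodes only arrive, and to amortized budgets when they may also depart. It makes no claim about amortized budgets without departures.

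In Sect. 5, after some preparation in Sect. 4, we give a matching algorithm for arbitrary metrics with arrivals and departures. It is randomized, and its ratio $2-\frac1{2k}+\varepsilon$ holds in expectation against an oblivious adversary. Its budget $O(\varepsilon^{-5}n^{1/k}\log^3n)$ holds always. The main idea is that the saving of Christofides' algorithm over the double tree can be split, by linear algebra over $\mathbb F_2$, into $k$ parts. Each part is either small enough to be rebuilt often or stable enough to be rebuilt rarely. The algorithm collects one part, chosen at random.

Sect. 6 combines the two results into the tradeoff $2-\Theta(\log b/\log n)$ for randomized algorithms with $\log^{17}n\le b\le n$.

## 2 Problem Definitions

An instance is a sequence $V_0=\emptyset,V_1,V_2,\dots$ of node sets in a metric space with distances $c$. In iteration $t$ one node arrives or departs, and a returning node counts as new. The algorithm knows the distances between the nodes revealed so far and a bound $n\ge2$ on all $|V_t|$. It outputs a tour $Q_t$ on $V_t$. A tour on two nodes is a doubled edge, and on fewer nodes it is empty. Let $\mathrm{OPT}_t$ be the cost of an optimal tour on $V_t$.

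As in [12], an algorithm has *budget* $b$ if $|Q_t\setminus Q_{t-1}|\le b$ for all $t$. It has *amortized budget* $b$ if $\sum_{s\le t}|Q_s\setminus Q_{s-1}|\le bt$ for all $t$. It is *$\alpha$-competitive* if $\mathbb E[c(Q_t)]\le\alpha\cdot\mathrm{OPT}_t$ for every $t$ and every instance fixed in advance.

We write $+$ for the union of multisets and $\triangle$ for the symmetric difference. For a multiset $A$ of edges, $\mathrm{odd}(A)$ is the set of nodes of odd degree, and $A$ is *even* if $\mathrm{odd}(A)=\emptyset$. Logarithms are to base 2.

## 3 A Lower Bound of Two in the Plane

Our instance consists of $k$ random dashed lines above the unit interval, presented from the finest to the coarsest. Each line has total length about $1/2$. An optimal tour pays little more than this per line, because one parity correction serves all lines at once. An online algorithm must correct the parity of each line separately, and so it pays about 1 per line.

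Fix integers $k\ge2$ and $b\ge1$. For $i=1,\dots,k$ put
$$B=8bk^9,\qquad \ell_i=k^{-2}B^{\,i-k},\qquad h_i=\ell_i/k,\qquad \lambda_i=k^4\ell_i,$$
and let $\lambda_0=0$. On *level* $i$, divide $[0,1]$ into *slots* of length $\ell_i$, and group them into *blocks* of $k^2$ consecutive slots. Each slot is *active* with probability $1/2$, independently of all others. For each active slot $[x,x+\ell_i]$, level $i$ contains the nodes
$$(x+m\ell_i/k^3,\;h_i),\qquad m=0,\dots,k^3 .$$
Level $i$ has at most $N_i:=2k^3/\ell_i=2k^5B^{k-i}$ nodes. All levels together have at most $2N_1\le B^k$ nodes.

**Lemma 1.** *The expected cost of an optimal tour on all levels is at most $k/2+3$.*

*Proof.* Start with the segment $[0,1]\times\{0\}$. For every active slot of level $i$, add a path that rises from one end of the slot to height $h_i$, passes through its nodes, and descends to the other end. This path has length $\ell_i(1+2/k)$, so the expected total length of these paths is $k/2+1$. All nodes of odd degree lie on the base segment, and doubling suitable parts of it makes the graph Eulerian. Shortcutting gives the claim. □

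**Lemma 2.** *Let $Q$ be a random tour on all levels. Suppose that for each $i=2,\dots,k$ there is a random edge set $Q^{(i)}$, independent of the active slots of level $i$, with*
$$\mathbb E\,|Q\,\triangle\, Q^{(i)}|\le \frac1{k\lambda_{i-1}}=\frac{8bk^4}{\ell_i}.\tag{1}$$
*Then $\mathbb E[c(Q)]\ge k-12$.*

*Proof.* The *width* of an edge is the distance between the $x$-coordinates of its ends. The edge *covers* the values $z$ strictly between them. We ignore the finitely many $z$ that are coordinates of possible nodes. Let $m_i(z)$ count the edges of $Q$ that cover $z$ and have width in $(\lambda_{i-1},\lambda_i]$. Then
$$c(Q)\ge\sum_{i=1}^k\int_0^1m_i(z)\,dz.\tag{2}$$

Fix $i$; slots and blocks now refer to level $i$. Let $f(z)\in\{0,1\}$ be the parity of the number of edges of $Q^{(i)}$ that cover $z$ and have width at most $\lambda_{i-1}$. For $i=1$ let $f=0$. We call $z$ *bad* in the following three cases.

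(a) *The number of edges of $Q$ that cover $z$ and have width at most $\lambda_{i-1}$ does not have parity $f(z)$.* Such a $z$ is covered by an edge of $Q\triangle Q^{(i)}$ of width at most $\lambda_{i-1}$. By (1), these $z$ have expected measure at most $1/k$.

(b) *An edge of $Q$ of width more than $\lambda_i$ has an end above the interior of the block of $z$.* There are at most $c(Q)/\lambda_i$ such edges, and a block has length $k^2\ell_i$. So these $z$ have measure at most $2c(Q)/k^2$.

(c) *The slot of $z$ is active and $m_i(z)=0$.* Call an edge of $Q$ *inner* if both its ends are on level $i$ and its width is at most $\lambda_i$. Inner edges have width at least $\ell_i/k^3>\lambda_{i-1}$, so they are counted by $m_i$. Every other edge of $Q$ that touches level $i$ costs at least $h_i/2$. Hence the inner edges split level $i$ into at most $\max\{1,2c(Q)/h_i\}$ components. At most $2c(Q)/h_i$ gaps between consecutive nodes of the level can therefore be left uncovered by inner edges. A gap inside an active slot has length $h_i/k^2$. So these $z$ also have measure at most $2c(Q)/k^2$.

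Let $\xi(z)=1$ on active slots and $\xi(z)=-1$ on the others. For $\sigma\in\{0,1\}$ define
$$\varphi_\sigma(z)=\begin{cases}1&\text{if } f(z)\ne\sigma,\\ 1+\xi(z)&\text{if } f(z)=\sigma.\end{cases}$$
Consider a block $I$ to which (b) does not apply. The number of edges of width more than $\lambda_i$ that cover $z$ is constant on $I$; let $\sigma$ be its parity. A tour covers every $z$ an even number of times. Thus, if $z\in I$ is not bad, then $m_i(z)\equiv f(z)+\sigma\pmod 2$, and $m_i(z)>0$ if the slot of $z$ is active. It follows that $m_i(z)\ge\varphi_\sigma(z)$. Since $0\le\varphi_\sigma\le2$, every block $I$, including those to which (b) applies, satisfies
$$\int_I m_i\;\ge\;\min_\sigma\int_I\varphi_\sigma\;-\;2\,|\{z\in I: z\text{ is bad}\}| .$$

Write $\int_I\varphi_\sigma=|I|+Y_\sigma$. Conditioned on $f$, the variable $Y_\sigma$ is a sum of $k^2$ independent uniform signs with coefficients in $[0,\ell_i]$. Therefore
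$$\mathbb E|Y_\sigma|\le(\mathbb E Y_\sigma^2)^{1/2}\le k\ell_i=|I|/k.$$
We use $\min_\sigma Y_\sigma\ge-|Y_0|-|Y_1|$ and sum over the blocks to get
$$\mathbb E\int_0^1m_i\;\ge\;1-\frac2k-2\Big(\frac1k+\frac{4\,\mathbb E[c(Q)]}{k^2}\Big).$$
With (2), this gives $\mathbb E[c(Q)]\ge k-4-8\,\mathbb E[c(Q)]/k$. So either $\mathbb E[c(Q)]>k$, or the right-hand side is at least $k-12$. □

**Theorem 1.** *Let $k\ge2$, $b\ge1$, and $n\ge(8bk^9)^k$ be integers. Consider a randomized algorithm that is $\alpha$-competitive on instances in the Euclidean plane with at most $n$ nodes present at a time. Suppose that either*

*(i) it has budget $b$ on instances without departures, or*

*(ii) it has amortized budget $b$ on instances with departures.*

*Then $\alpha\ge2-36/k$. This remains true if the budget is only respected in expectation.*

*Proof.* In both cases we find tours as in Lemma 2. Lemmas 1 and 2 then give $\alpha\ge(k-12)/(k/2+3)\ge2-36/k$.

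(i) Present the levels in the order $1,\dots,k$. Let $Q$ be the final tour and $Q^{(i)}$ the tour just before level $i$. At most $2N_i$ nodes arrive between these two tours, and $|Q|\ge|Q^{(i)}|$. Hence $\mathbb E|Q\triangle Q^{(i)}|\le4bN_i=8bk^3/\ell_i$, which implies (1).

(ii) Define an *$i$-round* recursively. First, a freshly drawn level $i$ arrives. Then, if $i<k$, we run $B$ successive $(i+1)$-rounds. Finally, level $i$ departs. The instance is a single 1-round.

It contains $B^{i-1}$ $i$-rounds, and so it has at most $\sum_i2N_iB^{i-1}=4k^6B^{k-1}$ iterations. Every removed edge was inserted earlier. The expected total number of edge insertions and removals is thus at most $8bk^6B^{k-1}$.

Choose a $k$-round uniformly at random, and let $Q$ be the tour after its arrivals. Let $Q^{(i)}$ be the tour at the start of the enclosing $i$-round. This tour is independent of the level drawn in that round. The enclosing $i$-round is uniform among $B^{i-1}$ disjoint time intervals. Therefore $\mathbb E|Q\triangle Q^{(i)}|\le8bk^6B^{k-i}=8bk^4/\ell_i$, which is (1). □

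## 4 Robust Trees and Tours

Our algorithm needs three tools: a slowly changing tree, a way to turn Eulerian graphs into tours, and a compact way to double part of a tree. All three adapt known ideas.

### 4.1 A Tree as Cheap as a Tour

Maharjan et al. [11] also charge their trees to a tour, and they do so with constant budget. However, their trees may contain departed nodes, and their guarantee is stated against the optimal Steiner tree. We need trees on exactly $V_t$ and can afford a polylogarithmic budget. The construction follows the logarithmic method [3, 13].

**Lemma 3.** *For every integer $K\ge4$, a deterministic polynomial-time online algorithm computes spanning trees $T_t$ of $V_t$ with $c(T_t)\le(1+8/K)\,\mathrm{OPT}_t$ and $|T_t\triangle T_{t-1}|=O(K^2\log^2n)$.*

*Proof.* Let $r=\lceil\log n\rceil$, $D=16K$, and $C=24rK^2$. Put $\kappa_0=1$ and $\sigma_0=0$. For $i\ge1$ put $\kappa_i=C2^i$ and $\sigma_i=\kappa_i/K$. For $s\le0$ let $V_s=\emptyset$.

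*Construction.* For $0\le i\le r$ and every multiple $s$ of $2^i$ we define a forest $F_i(s)$ on $V_s$ with at most $\kappa_i$ components. The forest $F_r(s)$ has no edges.

For $i<r$, the *parent* of $F_i(s)$ is $F_{i+1}(s')$, where $s'$ is the largest multiple of $2^{i+1}$ with $s'\le s-2^{i+1}$. Start with those edges of the parent that have both ends in $V_s$. While there are more than $\kappa_i$ components, add a cheapest edge that joins two components and has no saturated end. The added edges form the *batch* $A_i(s)$. For $i\ge1$, a node is *saturated* if it already has $D$ edges in this batch. For $i=0$, no node is saturated.

A parent has maximum degree at most $rD$, and $s-s'\le3\cdot2^i$. So we start with at most
$$\kappa_{i+1}+3\cdot2^irD=\kappa_{i+1}+\sigma_{i+1}$$
components. Consequently $|A_0(s)|\le4C$. For $i\ge1$ we get $|A_i(s)|\le2\kappa_i$, and at most $\kappa_i/(4K)$ nodes are ever saturated.

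*Cost.* Fix $t$, and let $F_i(s_i)$, $i=0,\dots,r$, be $F_0(t)$ and its ancestors. Then $2^i-1\le t-s_i\le3(2^i-1)$. Let $q_1\ge q_2\ge\cdots$ be the edge costs of an optimal tour on $V_t$, padded with zeros.

We claim that when $A_i(s_i)$ is being built and there are $y>\kappa_i$ components, an admissible edge of cost at most $q_{y-\sigma_i}$ exists. The argument also works with $t$ replaced by $s_i$, which shows that the construction never gets stuck.

Let $X$ consist of the saturated nodes and the nodes of $V_{s_i}\triangle V_t$. For $i=0$ this set is empty. For $i\ge1$,
$$|X\cap V_{s_i}|+|X\cap V_t|\le\frac{\kappa_i}{2K}+3\cdot2^i\le\sigma_i .$$
Delete from the tour its $y-\sigma_i-1$ most expensive edges and the nodes of $X$. At most $\max\{1,\,y-\sigma_i-1+|X\cap V_t|\}$ pieces remain, and their node set is $V_{s_i}\setminus X$. This set meets at least
$$y-|X\cap V_{s_i}|\ge y-\sigma_i+|X\cap V_t|\ge2$$
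components of the forest, which is more than the number of pieces. Some remaining tour edge therefore joins two components. This proves the claim.

Summing over the batches gives
$$c(F_0(t))\le\sum_{i=0}^{r-1}\ \sum_{\kappa_i-\sigma_i<y\le\kappa_{i+1}+\sigma_{i+1}}q_y\;\le\;\mathrm{OPT}_t+\sum_{i=1}^r\ \sum_{\kappa_i-\sigma_i<y\le\kappa_i+\sigma_i}q_y .$$
The last inner sum has $2\kappa_i/K$ terms. Each is at most every $q_y$ with $\kappa_i/4<y\le\kappa_i/2$. These index ranges have length $\kappa_i/4$ and are disjoint for different $i$. Hence $c(F_0(t))\le(1+8/K)\,\mathrm{OPT}_t$.

*Budget.* Maintain a graph $G_t$ on $V_t$ as follows. Insert the batch $A_i(s)$ at an even pace during iterations $s,\dots,s+2^i-1$. Delete it at an even pace during iterations $s+3\cdot2^i,\dots,s+4\cdot2^i-1$. Edges at departed nodes are dropped at once.

By the bounds on $t-s_i$, the graph $G_t$ contains the spanning tree $F_0(t)$. It undergoes $O(Cr)$ edge updates per iteration, including those caused by a departure. Let $T_t$ be its minimum spanning tree under a fixed tie-breaking rule. Then $c(T_t)\le c(F_0(t))$, and each edge update changes at most two edges of a minimum spanning forest. □

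### 4.2 Shortcutting Eulerian Graphs

The robust shortcutting of [12] remembers which visit of a node is used by the tour. The same idea works for Eulerian graphs other than doubled trees.

**Lemma 4.** *Let $H_0=\emptyset,H_1,H_2,\dots$ be even multigraphs, given online, such that $V_t$ lies in one component of $H_t$. They may contain departed nodes. Then one can compute online tours $Q_t$ with $c(Q_t)\le c(H_t)$ and $|Q_t\setminus Q_{t-1}|=O(|H_t\triangle H_{t-1}|+1)$.*

*Proof.* At each node we pair the incident edges into *transitions*, so that following the transitions traces an Euler tour of each component. We *mark* one transition at every non-isolated node of $V_t$. The tour $Q_t$ visits the nodes in the order of the marks. The triangle inequality gives the cost bound.

Suppose that $m$ edges change. Discard the transitions of deleted edges, and pair the unpaired edges at each node arbitrarily. This creates at most $m$ transitions and decomposes $H_t$ into closed trails. At most $m$ of these trails contain a new transition. Each of the others is the Euler tour of an old component. It meets another trail only if it contains an end of a new edge, which happens for at most $2m$ of them.

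While two trails share a node, merge them by exchanging partners between two transitions at that node. There are at most $3m$ merges. Keep all surviving marks of nodes in $V_t$, remove the mark of a departed node, and add marks where they are missing.

In total, $O(m+1)$ transitions are new or have changed their mark. A stretch between consecutive marks that contains none of them, even at its ends, gives an edge of $Q_{t-1}$. Each transition belongs to at most two stretches. □

### 4.3 Doubling Part of a Tree

We use an unrooted form of the heavy paths of Sleator and Tarjan [14]. Let $T$ be a forest whose components have at most $n$ nodes. At each node $v$ of degree at least 2, *pair* the two edges that lead to the largest components of $T-v$, breaking ties by a fixed order on edges. The maximal paths whose consecutive edges are paired are called *chains*. They partition $T$.

Let $Z$ be an edge set, not necessarily contained in $T$. Remove the edges of $Z$ from the chains. For each remaining maximal subpath, take the edge that joins its ends, and call the set of these edges $R(T,Z)$. For a multiset $M$ of edges define
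$$H(T,Z,M)=(T\cup Z)+M+R(T,Z).$$
This multigraph contains $T$. It is even whenever $Z+M$ is even. Since $c(R(T,Z))\le c(T\setminus Z)$, we have
$$c(H(T,Z,M))\le2c(T)-\big(c(Z)-c(M)\big)+2c(Z\setminus T).\tag{3}$$

**Lemma 5.** *Each of the following operations changes $O(\log n)$ edges of $H(T,Z,M)$:*

*(i) inserting or deleting one edge of $T$, $Z$, or $M$;*

*(ii) adding to $Z$ a path of $T$ that is edge-disjoint from $Z$, or removing from $Z$ a path contained in $T\cap Z$.*

*Proof.* Root a component of $T$ at any node $x$. Call a node $v\neq x$ *exceptional for $x$* if it has degree at least 3 and its edge towards $x$ is unpaired. Let $u(v)$ be the size of the component of $T-v$ that contains $x$.

An exceptional node $v$ has two child subtrees of size at least $u(v)$. Its own subtree therefore contains more than half of the nodes, so all exceptional nodes lie on one path from $x$. If $v$ is above $v'$ on this path, one of the two child subtrees of $v$ avoids $v'$, and thus $u(v')\ge2u(v)$. So at most $\log n$ nodes are exceptional for $x$.

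Inserting an edge $xy$ into $T$ can change the pair only at $x$, at $y$, and at nodes that were exceptional for $x$ or $y$. At every other node of degree at least 3 in the two components, the only branch that grows was already among the two largest. Each changed pair splits or merges $O(1)$ subpaths. Deletion is the reverse operation, and a single change of $Z$ or $M$ affects $O(1)$ edges. This proves (i).

A path of $T$ from $x$ to $y$ switches chains only at nodes that are exceptional for $x$ or $y$. It thus consists of at most $2\log n+1$ subpaths of chains. Adding or removing one of them changes at most three edges of $R(T,Z)$ and leaves $T\cup Z$ unchanged. This proves (ii). □

## 5 An Online Christofides Algorithm with Polynomial Budget

For an edge set $Z$, define its *gain* by
$$g(Z)=c(Z)-\min\{c(M):M\text{ is a perfect matching on }\mathrm{odd}(Z)\}.$$
By (3), a subset $Z$ of the tree allows us to save $g(Z)$ compared with the double tree. Christofides' algorithm takes $Z=T_t$. Shortcutting an optimal tour to $\mathrm{odd}(T_t)$ gives the union of two perfect matchings, so
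$$g(T_t)\ge c(T_t)-\mathrm{OPT}_t/2.\tag{4}$$

Two properties make a set $Z$ easy to maintain. If it has few odd nodes, it can be installed with few changes, by Lemma 5. If it avoids the most expensive tree edges, it stays useful for a long time, because losing a few of its edges costs little. The next lemma trades these properties against each other without any loss in the total gain.

**Lemma 6.** *Let $T$ be a tree and $L_1,\dots,L_k\subseteq T$ with $L_k=\emptyset$. There are sets $Z_j\subseteq T\setminus L_j$, $j=1,\dots,k$, such that*
$$|\mathrm{odd}(Z_j)|\le2|L_{j-1}|\ \text{ for }j\ge2,\qquad\text{and}\qquad\sum_{j=1}^kg(Z_j)\ge g(T).$$

*Proof.* Let $M_0$ be a cheapest perfect matching on $\mathrm{odd}(T)$. For $e\in M_0$, let $P_e$ be the tree path between the ends of $e$. For $N\subseteq M_0$, let $T[N]$ be the symmetric difference of the paths $P_e$ with $e\in N$. Then $N$ is a perfect matching on $\mathrm{odd}(T[N])$. A subset of a tree is determined by its odd nodes, so $T[M_0]=T$.

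Suppose that $M_{j-1}$ has been defined. In $\mathbb F_2^{L_j}$, the vector $T[M_{j-1}]\cap L_j$ is the sum of the vectors $P_e\cap L_j$ with $e\in M_{j-1}$. It is therefore also the sum of a linearly independent subfamily. Let $M_j\subseteq M_{j-1}$ index such a subfamily, so that $|M_j|\le|L_j|$. Put $Z_j=T[M_{j-1}\setminus M_j]$. This set avoids $L_j$ and has at most $2|M_{j-1}|$ odd nodes.

Since $M_k=\emptyset$, the sets $M_{j-1}\setminus M_j$ partition $M_0$. Hence $T=Z_1\triangle\cdots\triangle Z_k$, and every edge of $T$ lies in some $Z_j$. We conclude that
$$\sum_jg(Z_j)\ge\sum_j\big(c(Z_j)-c(M_{j-1}\setminus M_j)\big)\ge c(T)-c(M_0)=g(T).\qquad\square$$

Fix an integer $k\ge1$ and $0<\varepsilon\le1$, and let $K=\lceil37/\varepsilon\rceil$. Let $T_t$ be the trees of Lemma 3, with $T_t=\emptyset$ for $t\le0$. Let the integer $d=O(K^2\log^2n)$ be a positive upper bound on $|T_t\triangle T_{t-1}|$. Put
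$$\beta=\lceil n^{1/k}\rceil,\qquad a_j=\beta^{k-j}\quad(0\le j\le k),\qquad\tau_j=\lfloor a_j/(K^2d)\rfloor .$$

We call the indices $j=1,\dots,k$ *windows*. Window $j$ is *slow* if $\tau_j\ge1$. In this case time is cut into *periods* of $K\tau_j$ iterations, with a uniformly random offset. At most $a_j/K$ tree edges change during such a period. Otherwise the window is *fast*, and every iteration is a period by itself. Window $k$ is always fast.

The algorithm keeps a pair $(Z',M')$, initially empty, with $Z'+M'$ even.

**Algorithm Random-Window**

Choose a window $j$ uniformly at random. For each of its periods, with first iteration $s$, do the following.

1. If $j$ is slow, let $F$ be $T_s$ without its $a_j$ most expensive edges (so $F=\emptyset$ if $|T_s|\le a_j$). If $j$ is fast, let $F=T_s$.
2. Let $\pi=c(F)/(2Ka_{j-1})$. Compute a *plan* $(Z,M)$ that maximizes $c(Z)-c(M)-\pi|M|$, where $Z\subseteq F$ and $M$ is a set of edges on $V_s$ with $Z+M$ even. If $c(F)=0$, take the empty plan.
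3. If $j$ is slow, *switch on* the plan during the first $\tau_j$ iterations of the period, so that $(Z',M')=(Z,M)$. *Switch it off* during the last $\tau_j$ iterations. If $j$ is fast, switch it on within iteration $s$, and switch it off at the start of the next iteration, before the tree is updated.
4. In every iteration $t$, output the tour that Lemma 4 obtains from $H_t=H(T_t,Z',M')$.

Step 2 asks for a minimum-weight even subgraph. The graph consists of $F$, with weights $-c(e)$, and a copy of the complete graph on $V_s$, with weights $c(e)+\pi$. For arbitrary edge weights, such a subgraph can be found in polynomial time by the $T$-join algorithm of Edmonds and Johnson [7]. The empty plan is feasible, so
$$c(M)\le c(Z)\le c(F)\qquad\text{and}\qquad|M|\le2Ka_{j-1}.\tag{5}$$

It remains to describe the switching. Decompose $Z+M$ into cycles. Each contains an edge of $M$, because $Z$ is a forest. List the edges cycle by cycle, going around each cycle and starting with an edge of $M$.

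A *move* processes the next edge of the list, followed by all subsequent edges for as long as they belong both to $Z$ and to the current tree. To switch on, we go through the list and activate the processed edges. To switch off, we go through it again and deactivate them. In a slow window, the moves are spread evenly over the $\tau_j$ iterations, using the bound on their number given in Lemma 9.

The active edges always form whole cycles and at most one path. Let $Z'$ be the active part of $Z$. Let $M'$ be the active part of $M$, together with an auxiliary edge joining the ends of the path, if there is one. Then $Z'+M'$ is even. The ends of the auxiliary edge lie on a common cycle of $Z+M$, so by (5) it costs at most $c(F)$.

**Competitive Analysis.** We first show that a plan keeps its value throughout its period.

**Lemma 7.** *In every iteration $t$ of a period, $c(F)\le c(T_t)$ and $c(F\setminus T_t)\le\frac2Kc(T_t)$.*

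*Proof.* This is trivial if the window is fast or $F=\emptyset$. Otherwise let $L=T_s\setminus F$, and let $\mu$ be the largest cost in $F$. At most $a_j/K$ edges of $T_s$ are missing from $T_t$. Hence $c(F\setminus T_t)\le a_j\mu/K$ and $c(L\cap T_t)\ge a_j\mu/2$. Thus $c(F\setminus T_t)\le\frac2Kc(L\cap T_t)$, which gives both claims. □

**Lemma 8.** *For every $t$ we have $\mathbb E[c(Q_t)]\le(2-\frac1{2k}+\varepsilon)\,\mathrm{OPT}_t$.*

*Proof.* Draw offsets for all slow windows, independently of the choice of the window. For each $j$, let $F_j$ be the forest of the period of window $j$ that contains $t$. Let $\gamma_j=c(Z)-c(M)$ for the plan $(Z,M)$ of this period. By (5) and Lemma 7, $0\le\gamma_j\le c(T_t)$.

Apply Lemma 6 to $T_t$ with $L_j=T_t\setminus F_j$. For a slow window, $|L_j|\le a_j+a_j/K\le2a_j$. For a fast window, and in particular for $j=k$, we have $L_j=\emptyset$. We obtain sets $Z_j\subseteq F_j$ with $|\mathrm{odd}(Z_j)|\le4a_{j-1}$. For $j=1$ this bound holds because $a_0\ge n$.

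The set $Z_j$, with a cheapest matching on its odd nodes, was a candidate in Step 2. Its penalty was at most $2a_{j-1}\pi=c(F_j)/K$. So $\gamma_j\ge g(Z_j)-c(T_t)/K$. By Lemma 6 and (4), every choice of the offsets satisfies
$$\frac1k\sum_{j=1}^k\gamma_j\ge\frac1k\Big(c(T_t)-\frac{\mathrm{OPT}_t}2\Big)-\frac{c(T_t)}K.\tag{6}$$

Suppose that window $j$ is chosen. If its plan is fully switched on, then (3) and Lemma 7 give
$$c(H_t)\le2c(T_t)-\gamma_j+\tfrac4Kc(T_t).$$
Otherwise,
$$c(H_t)\le2c(T_t)+c(Z')+c(M')\le5c(T_t)\le2c(T_t)-\gamma_j+4c(T_t).$$
For each $j$, the second case has probability at most $2/K$ over the offset. Averaging over $j$ and using (6), we get
$$\mathbb E[c(Q_t)]\le\Big(2-\frac1k+\frac{13}K\Big)c(T_t)+\frac{\mathrm{OPT}_t}{2k}.$$
By Lemma 3, this is at most $(2-\frac1{2k}+\frac{37}K)\,\mathrm{OPT}_t$. □

**Budget Bound.** The budget does not depend on the random choices.

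**Lemma 9.** *Algorithm Random-Window has budget $O(\varepsilon^{-5}n^{1/k}\log^3n)$.*

*Proof.* We pass from $T_{t-1}$ to $T_t$ by first deleting and then inserting edges. By Lemma 5, this changes $O(d\log n)$ edges of $H_t$. A move processes one edge and one path of the current tree, and it replaces the auxiliary edge. So it changes $O(\log n)$ edges, again by Lemma 5.

Every move starts with an edge of $M$ or with an edge of $Z$ that has left the tree during the period. In a slow window, switching on or off therefore takes at most $|M|+dK\tau_j$ moves. We have $\tau_j\ge a_j/(2K^2d)$. By (5), it suffices to make
$$\big\lceil|M|/\tau_j\big\rceil+dK=O(K^3d\beta)$$
moves per iteration.

In a fast window, switching takes at most $|M|\le2K\beta a_j$ moves, and $a_j<K^2d$. This gives the same bound.

Hence $|H_t\triangle H_{t-1}|=O(K^3d\beta\log n)$, and Lemma 4 completes the proof. □

Lemmas 8 and 9 give our upper bound.

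**Theorem 2.** *For every integer $k\ge1$ and every $0<\varepsilon\le1$, there is a randomized polynomial-time algorithm for the online TSP in arbitrary metrics, with arrivals and departures, with the following guarantees. Given a bound $n$ on the number of nodes present at a time, it has budget $O(\varepsilon^{-5}n^{1/k}\log^3n)$ for every outcome of its random choices. It is $(2-\frac1{2k}+\varepsilon)$-competitive against an oblivious adversary.*

## 6 The Tradeoff Between Budget and Competitive Ratio

We begin with small budgets. For distinct points in the plane, a minimum spanning tree has maximum degree at most 6. Under a fixed tie-breaking rule, all edges that enter this tree on the arrival of a node $v$ are incident to $v$. An arrival or departure thus changes at most 11 edges. Robust shortcutting of the doubled tree ([12], or Lemma 4) is therefore 2-competitive with constant budget. Theorem 1, applied with arbitrarily large $k$, shows that this simple algorithm cannot be improved.

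**Corollary 1.** *For distinct points in the Euclidean plane, ratio 2 is attainable deterministically with constant budget. For any fixed $\varepsilon>0$, no randomized algorithm with budget $n^{o(1)}$ is $(2-\varepsilon)$-competitive, even without departures. With departures, the same holds for amortized budget $n^{o(1)}$.*

In particular, Euclidean approximation schemes have no fast dynamic counterpart that stores the edges of its tour explicitly. Such a data structure spends at least one step per inserted edge. With arrivals and departures, it therefore needs amortized update time $n^{\Omega(\varepsilon)}$ for ratio $2-\varepsilon$, without any complexity assumption.

For larger budgets our two bounds meet. Let $\alpha(n,b)$ be the infimum of the competitive ratios of randomized algorithms with budget $b$, over instances with at most $n$ nodes present at a time. We consider three settings: non-amortized budget without departures, non-amortized budget with departures, and amortized budget with departures.

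**Theorem 3.** *Let $n$ be sufficiently large and let $b$ be an integer with $\log^{17}n\le b\le n$. In each of the three settings, both for arbitrary metrics and for the Euclidean plane,*
$$2-144\,\frac{\log b}{\log n}\;\le\;\alpha(n,b)\;\le\;2-\frac1{12}\,\frac{\log b}{\log n}.$$

*Proof.* Write $\delta=\log b/\log n$.

For the upper bound, use Theorem 2 with $k=\lceil2/\delta\rceil\le3/\delta$ and $\varepsilon=1/(4k)$. The budget is $O(\sqrt b\,\log^8n)$, which is at most $b$ for large $n$. The ratio is $2-1/(4k)\le2-\delta/12$.

The lower bound is trivial if $\delta>1/4$. Otherwise let $k=\lfloor1/(2\delta)\rfloor$, so that $k\ge2$ and $k\ge1/(4\delta)$. For large $n$ we have $8k^9\le b$, and hence $(8bk^9)^k\le b^{2k}\le n$. Theorem 1 gives $\alpha(n,b)\ge2-36/k\ge2-144\delta$. □

The lower bound applies to deterministic algorithms as well. The upper bound uses randomization twice, to select a window and to hide the times of switching. We do not determine which ratios below 2 can be attained deterministically with budget $n^\delta$ for a fixed $\delta<1$.
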